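\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Sisyphean Curse for Bounded-Memory Agents:\\
Lower Bounds for Uniform Experience Replay under Weak Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that samples from a buffer of all its past experience has lost no data, yet it may keep repeating the same catastrophe. We prove that this can be a limitation of uniform replay itself, whatever the learning rule. Consider a learner with $m$ bits of memory that makes $\Lambda$ epochs of random draws from a read-only buffer of i.i.d.\ records. If each record carries a signal of strength $\delta\ll m^{-3}\Lambda^{-6}$, then the learner can be simulated with \emph{no buffer}, using the same memory, free data-independent randomness, and fresh records whose signal is $1/\delta$ times stronger. The error does not depend on the size of the buffer. Consequently, under sufficiently noisy labels, learning one of $d$ nearly orthogonal danger classifiers takes $\Omega(\sqrt d/\Lambda)$ records, although empirical risk minimization needs a number logarithmic in $d$. We then construct an MDP with an $n$-bit description and a catastrophe-free optimal policy. Any agent with $n^2$ bits that replays at most $n^2$ states per step, uniformly from its whole past, is likely to fail on all of its first $2^{\Omega(n)}$ attempts within a lifetime of $2^{n^2}$ steps. An $O(n)$-bit agent with a separate danger buffer becomes optimal after polynomially many catastrophes and $2^{O(n)}$ steps of safe rehearsal.
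\end{abstract}

\section{Introduction}

Experience replay \cite{lin,mnih} is the usual defense against forgetting in deep reinforcement learning. A network has limited capacity, so old experiences are kept outside it and shown to it again at random. When mistakes do real damage, much depends on how well this works. \emph{Does an agent that can replay its whole past effectively remember it?}

Lipton et al.\ \cite{lipton} argued that it does not. They saw deep Q-networks return repeatedly to the same catastrophes, and called this the Sisyphean curse. In their account, the curse afflicts online updates, trailing windows, and uniform sampling from all past experience alike, because rare events lose their share of the training distribution. Their remedy, \emph{intrinsic fear}, trains a danger classifier (the \emph{fear model}) that takes half of its examples from a dedicated buffer of danger states.

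Their evidence for the curse was experimental. Their analysis treats the fear model as an exact empirical risk minimizer, for which the sampling scheme is irrelevant. It thus leaves open whether the fault lies with Q-learning and gradient descent or with uniform replay. The buffer holds all the information, and a better update rule might extract it. Existing memory lower bounds for learning do not exclude this. They concern learners that read their data once, or several times in one fixed order.

\textbf{In this paper}, we prove lower bounds for learners that resample their data at random. They hold for every architecture and update rule, and they use no computational assumption. They apply when the \emph{signal is weak}, meaning that one record says little about where the danger lies. The learner's memory may be much larger than a record, the ideal fear model, or the description of the whole environment.

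We make three contributions. First, we show that under weak signals replay does no more than amplify the signal by a polynomial factor (Theorem~\ref{thm:sim}). Suppose that i.i.d.\ records have density $1+\delta g$ with respect to a known distribution, where $|g|\le1$. An $m$-bit learner that uses $\Lambda$ epochs of replay is then simulated, up to error $O(m\Lambda^2\delta^{1/3})$, by a mixture of $m$-bit online learners whose records have density $1+g$. The simulation treats the learner as a black box, so lower bounds for online learners transfer to replay.

Second, we deduce that a fear model trained by replay is limited by the statistical query dimension of its class, even when the VC dimension is small (Theorem~\ref{thm:sq}). This holds once the bias of the labels is below a constant times $m^{-4}\Lambda^{-6}$. To our knowledge, it is the first exponential memory--sample lower bound that survives polynomially many epochs of sampling with replacement.

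Third, we give an environment in which the danger buffer reduces the number of catastrophes from exponential to polynomial (Theorem~\ref{thm:env}). The lower bound covers agents with polynomial memory, polynomially many replays per step, and at most exponential lifetime. It holds for online updates, for windows up to one episode long, and for replay from the whole past, even with a fixed polynomial preference for danger states. As in intrinsic fear, the buffers hold states and not actions. The curse takes a stark form here. The agent sees ample evidence to identify the safe behavior and still never acquires it.

\section{Replay and its surrogate}

Records lie in a finite set $\cZ$. For a fear model, a record is a state together with a danger label.

\begin{definition}\label{def:replay}
Let $m,\Lambda\ge1$ be integers and let $N\ge2$ be even. A buffer has $N$ slots, holding independent records $Z=(z_1,\dots,z_N)$ with law $P$. An \emph{$(m,N,\Lambda)$-replay learner} has at most $2^m$ configurations. Each configuration $c$ specifies the number $j(c)$ of records that have arrived. The learner starts in a fixed configuration with $j=0$ and runs for $\Lambda N$ rounds of two steps each.
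\begin{enumerate}
\item \emph{Arrival.} If $j(c)<N$, the learner may request the next record. It is then shown $z_{j(c)+1}$, and $j$ increases by one. Nothing else changes $j$.
\item \emph{Draw.} An independent uniform index $i\in[N]$ is chosen. The learner is shown $(i,z_i)$ if $i\le j(c)$, and nothing otherwise.
\end{enumerate}
The requests, and the updates of $c$ after each step, follow arbitrary randomized, time-dependent rules. We call $N$ rounds an \emph{epoch}.
\end{definition}

The configuration includes everything kept outside the buffer: weights, optimizer state, target networks, counters, and the current mini-batch. Computation is unrestricted. An \emph{online learner} is defined in the same way, except that it has no buffer and sees one fresh record per step.

Definition~\ref{def:replay} captures the usual sampling schemes. Suppose that a scheme's $r$-th replay picks record $i$ with a probability $p_r(i)$ known to the learner. The learner can accept each draw with probability $p_r(i)/\max_k p_r(k)$, which takes $N\max_k p_r(k)$ rounds on average. Including arrivals, the expected cost is at most $1+\E\sum_r\max_k p_r(k)$ epochs. A budget $1/\eta$ times as large suffices except with probability $\eta$. For example, $\rho$ uniform replays from the whole past after each arrival cost at most
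\[
1+\rho(1+\ln N)
\]
epochs on average. Polynomial $\Lambda$ therefore covers exponentially long histories.

Now fix a reference distribution $Q$ on $\cZ$, a function $g:\cZ\to[-1,1]$ with $\E_Q g=0$, and $\delta\in(0,1]$. Define a weak and a strong version of the signal $g$:
\begin{equation}\label{eq:PD}
P=(1+\delta g)\,Q,\qquad D=(1+g)\,Q.
\end{equation}
Then $P=(1-\delta)Q+\delta D$, and $D\le 2P$ pointwise. A buffer drawn from $P$ thus consists mostly of uninformative records, with a few records from $D$ hidden among them. Algorithm~\ref{alg} imitates such a buffer without storing any informative record.

\begin{algorithm}[h]
\caption{Running a replay learner on a surrogate buffer}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a replay learner, $Q$, $\delta$, a leak rate $\theta$, and a stream of independent records from $D$
\State Give each slot $i$ an independent \emph{cover} $Y_i$: the symbol $\star$ with probability $\delta$, otherwise a sample from $Q$
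\For{each of the $\Lambda N$ rounds}
\State Run the arrival and the draw. Whenever slot $i$ is to be shown:
\If{$Y_i\ne\star$} show $Y_i$ as its record
\Else{} show a fresh record from the stream, and do not store it
\EndIf
\If{the round number is a multiple of $N/2$}
\State Give each slot a new cover, independently with probability $\theta$
\EndIf
\EndFor
\State \textbf{Output:} the learner's final configuration
\end{algorithmic}
\end{algorithm}

Call the covers, the replacement decisions and the draw indices the \emph{script}. The script is independent of the stream, and its law does not involve $g$. Once it is fixed, it can be absorbed into the time-dependent update rule. Algorithm~\ref{alg} is therefore a mixture of online learners, each with at most $2^m$ configurations and $2\Lambda N$ steps.

\section{Analysis}

The surrogate is visibly wrong to anyone with enough memory, because some slots change between visits. We show that a small learner does not notice. Throughout, $C_0,C_1$ and the constants in $O(\cdot)$ are absolute.

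\begin{theorem}\label{thm:sim}
Let $P$ and $D$ be as in \eqref{eq:PD}, and set $\theta=\delta^{1/3}/(m\Lambda^3)$. For every $(m,N,\Lambda)$-replay learner, its final configuration on a real buffer drawn from $P$ and the output of Algorithm~\ref{alg} are within total variation distance
\[
C_0\,m\,\Lambda^2\,\delta^{1/3}.
\]
\end{theorem}

The proof passes through an intermediate process. Split the rounds into $L=2\Lambda$ \emph{blocks} of $N/2$ rounds. The \emph{leaky buffer} is the real buffer with one change: after each block, every slot, arrived or not, is independently overwritten with probability $\theta$ by a fresh sample from $P$. Its content has law $P^N$ at all times.

We first show that the learner cannot detect the leak. The leak then guarantees that, at every moment, a random set of records will never be seen again. This lets us bound what the learner knows about any one record, even given all the other records that it will see again.

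Both steps use the following observation. A run that is in configuration $c$ has never been shown a slot beyond $j(c)$, and different slots evolve independently. Hence:
\begin{equation}\label{eq:unseen}
\text{given $c$, the slots beyond $j(c)$ keep their prior law and are independent of the others.}
\end{equation}

We also use the Efron--Stein decomposition $F=\sum_k F^{=k}$ of a function in $L^2(P^N)$ \cite[Ch.~8]{odonnell}. Its parts are orthogonal. If $Z'$ keeps each coordinate of $Z$ with probability $t$ and resamples it otherwise, then
\begin{equation}\label{eq:ES}
\E[F(Z)G(Z')]=\sum_k t^k\langle F^{=k},G^{=k}\rangle .
\end{equation}
Call $F$ a \emph{half-view function} if $F(Z)=\E_R\,u(R,Z_R)$, where $R$ is a uniformly random subset of $[N]$ and $|u|\le1$. The next lemma, proved in the appendix, says that a product of such functions has little weight at high degrees. This is so even though the $L$ views together may cover every coordinate.

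\begin{lemma}\label{lem:tail}
Let $L\ge2$ and $\gamma=1/(24L^2)$, and write $\|F\|_*^2=\sum_k(1+\gamma)^k\|F^{=k}\|_2^2$. Every product $F$ of at most $L$ half-view functions satisfies $\|F\|_*\le1$.
\end{lemma}

\begin{lemma}\label{lem:leak}
The final configurations under the real and leaky buffers are within total variation distance $O(\theta m^2\Lambda^5)$.
\end{lemma}

\begin{proof}
Fix a set $E$ of final configurations and an integer $1\le l<L$. Consider the process that leaks at rate $\theta$ after blocks $1,\dots,l-1$, at rate $1-t$ after block $l$, and never again. Let $\Phi(t)$ be the probability that it ends in $E$. We will show that
\begin{equation}\label{eq:deriv}
|\Phi'(t)|=O(m^2L^4)\qquad\text{for }t\in[0,1].
\end{equation}
Then switching on the $l$-th leak changes the probability of $E$ by $|\Phi(1)-\Phi(1-\theta)|=O(\theta m^2L^4)$, and summing over $l$ proves the lemma.

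\emph{A formula for $\Phi$.} Let $\varphi_c(Z)$ be the probability that the configuration at the end of block $l$ is $c$, given that the buffer holds $Z$ just before the leak. By \eqref{eq:unseen}, it depends only on the first $j(c)$ slots. Let $G_c(Z)$ be the probability of ending in $E$ when the remaining blocks are run from $c$ on $Z$ without leaks, averaged over the slots beyond $j(c)$. By \eqref{eq:ES},
\[
\Phi(t)=\sum_c\sum_k t^k\langle\varphi_c^{=k},G_c^{=k}\rangle .
\]
This is a polynomial, so we may evaluate it at complex $t$.

\emph{A bound on $G_c$.} Fix the slots beyond $j(c)$. The probability of ending in $E$ is a sum over at most $2^{m(L-1)}$ sequences of configurations at the ends of the remaining blocks. Each term is a product of at most $L-1$ one-block transition probabilities. The first $j(c)$ records have already arrived, so they affect such a transition only through the $N/2$ draws of its block.

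Enlarge the set of drawn indices to a random superset $R$. Choose its size independently from $\mathrm{Bin}(N,\frac12)$ conditioned to be at least $N/2$, and choose the added indices uniformly. By symmetry, $R$ is a uniform subset of $[N]$ conditioned on $|R|\ge N/2$, an event of probability at least $\frac12$. Given $R$, the transition probability is a function of $(R,Z_R)$ with values in $[0,1]$. Each transition probability is therefore twice a half-view function.

Lemma~\ref{lem:tail} and the triangle inequality, followed by averaging over the fixed slots, give $\|G_c\|_*\le2^{(m+1)(L-1)}$. Since $\|\varphi_c\|_2\le1$, Cauchy--Schwarz yields
\begin{equation}\label{eq:disc}
|\Phi(t)|\le2^{2mL}\qquad\text{for all complex $t$ with }|t|\le\sqrt{1+\gamma}.
\end{equation}

\emph{From \eqref{eq:disc} to \eqref{eq:deriv}.} Expand $\Phi(t)=\sum_k b_k\mathsf T_k(2t-1)$ in Chebyshev polynomials, and let $\kappa=1/(6L)$. On the Bernstein ellipse around $[0,1]$ with parameter $e^\kappa$,
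\[
|t|\le\tfrac12(1+\cosh\kappa)\le1+\kappa^2/2\le\sqrt{1+\gamma}.
\]
A function that is analytic and bounded by $B$ inside this ellipse has $|b_k|\le2Be^{-\kappa k}$ \cite[Thm.~8.1]{trefethen}. Thus $|b_k|\le2^{2mL+1}e^{-k/(6L)}$, and some $K=O(mL^2)$ satisfies $\sum_{k>K}2k^2|b_k|\le1$.

On $[-1,1]$ we have $|\mathsf T_k|\le1$ and $|\mathsf T_k'|\le k^2$. The terms with $k>K$ therefore contribute at most $1$ to both $|\Phi|$ and $|\Phi'|$ on $[0,1]$. Since $\Phi$ is a probability there, the remaining terms form a polynomial of degree at most $K$ that is bounded by $2$. By Markov's inequality for polynomials, its derivative is bounded by $4K^2$ on $[0,1]$. This proves \eqref{eq:deriv}.
\end{proof}

\begin{lemma}\label{lem:decouple}
The final configuration under the leaky buffer and the output of Algorithm~\ref{alg} are within total variation distance $\sqrt{2\delta m\Lambda/\theta}$.
\end{lemma}

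\begin{proof}
Generate each entry of the leaky buffer by first drawing a cover. If the cover is $\star$, the entry is a sample from $D$. Otherwise the entry equals the cover. The two processes now have identically distributed scripts. They differ only in whether a $\star$ entry shows the same record each time or a fresh one.

Consider a step $t$. Let $S_t$ be the set of slots that are drawn at or after step $t$ in the current block, or that are not replaced at the end of this block. Let $X_t$ consist of:
\begin{itemize}
\item the configuration $c_t$ before step $t$;
\item all draw indices and replacement decisions from step $t$ on, and the covers of all future entries;
\item the current covers of the slots in $S_t$ and of the slots beyond $j(c_t)$.
\end{itemize}
The covers left out of $X_t$ are never needed again. In both processes, $X_{t+1}$ is produced by the same randomized rule from $X_t$ and the record offered at step $t$.

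Let $\Delta_t$ be the KL divergence from the law of $X_t$ in the leaky process to its law in the surrogate, so that $\Delta_1=0$. By the chain rule and data processing, $\Delta_{t+1}-\Delta_t$ is at most the expected divergence between the two conditional laws of the offered record given $X_t$. This expectation, and all information quantities below, refer to the leaky process.

At an arrival, the two conditional laws agree by \eqref{eq:unseen}. At a draw, they can differ only if the drawn slot $i$ has arrived and $Y_i=\star$. Condition on the future indices and replacement decisions, which are independent of $c=c_t$ and of the current entries. This fixes $i$ and $V=S_t\setminus\{i\}$. By \eqref{eq:unseen}, the covers of future entries and of slots beyond $j(c)$ do not affect the conditional law of $z_i$. The expected divergence is therefore at most
\[
\delta\cdot\MI(z_i;c\mid Y_V,\,Y_i=\star).
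\]

The learner sees records and not covers. So, given $(z_i,Y_V)$, the configuration is independent of $Y_i$. Write $p(\cdot\mid z_i,Y_V)$ for its conditional law, and $p(\cdot\mid Y_V)$ for the average of this law over $z_i\sim P$. Mutual information is at most the average divergence to any fixed law. Together with $D\le2P$, this gives
\begin{align*}
\MI(z_i;c\mid Y_V,\,Y_i=\star)
&\le\E_{Y_V}\E_{z\sim D}\,\KL\big(p(\cdot\mid z,Y_V)\,\|\,p(\cdot\mid Y_V)\big)\\
&\le2\,\MI(z_i;c\mid Y_V)\;\le\;2\,\MI(z_i;c\mid Z_V).
\end{align*}
The last step holds because $z_i$ is independent of $Z_V$, and $Y_V$ can be generated from $Z_V$ with independent randomness.

Let $a_k$ be the average of $\MI(z_i;c\mid Z_V)$ over all $V$ of size $k$ and all $i\notin V$. The records are independent, so $a_k$ is non-decreasing in $k$. The chain rule in a random order gives $\sum_{k<N}a_k=\MI(Z;c)\le m$. Hence $a_k\le m/(N-k)$.

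The law of $(i,V)$ is invariant under permutations of the slots, and $N-|V|=1+|[N]\setminus S_t|$. At least $N/2$ slots are not drawn in the current block, and each of them lies outside $S_t$ independently with probability $\theta$. Therefore each draw satisfies
\[
\Delta_{t+1}-\Delta_t\le2\delta m\;\E\frac1{1+\mathrm{Bin}(N/2,\theta)}\le\frac{4\delta m}{\theta N}.
\]
Summing over the $\Lambda N$ draws bounds the final divergence by $4\delta m\Lambda/\theta$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
For the stated $\theta$, the bounds in Lemmas~\ref{lem:leak} and~\ref{lem:decouple} are both $O(m\Lambda^2\delta^{1/3})$.
\end{proof}

Some restriction on the signal is necessary. Given noiseless parity equations, a replay learner can wait for whichever equation it needs. It can therefore run Wiedemann's algorithm \cite{wiedemann} with $O(n)$ bits and polynomially many epochs. An online learner with that memory needs exponentially many records \cite{raz16}.

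We next apply Theorem~\ref{thm:sim} to fear models. We need a lower bound for online learners. Such bounds are known \cite{raz17,grt18,gklr}, and we include a short proof of a convenient version. It follows Raz's method of truncating the computation and bounding the probability of each informative configuration.

\begin{lemma}\label{lem:online}
Let $g_1,\dots,g_d:\cZ\to[-1,1]$ have mean zero under $Q$, and let their Gram matrix in $L^2(Q)$ have operator norm at most $2$. Let $m\ge\log_2d$ and $\alpha=1/(4m)$. Suppose that an online learner with at most $2^m$ configurations runs for $\tau$ steps on records from $(1+\alpha g_x)Q$, where $x$ is uniform in $[d]$. Then its final configuration $c_\tau$ satisfies, for every $[0,1]$-valued function $\psi$,
\[
\E\,\psi(c_\tau,x)\le2\max_c\E_x\psi(c,x)+2\tau^2/d .
\]
\end{lemma}

\begin{proof}
Here $c_t$ is the configuration after the $t$-th record $z_t$. Expectations are under records from $Q$, with $x$ independent, and $q_t$ is the resulting law of $c_t$. Set $\ell_0=1$, and for $c$ in the support of $q_t$ set
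\[
\tilde\ell_t(c,x)=\E\big[\ell_{t-1}(c_{t-1},x)(1+\alpha g_x(z_t))\mid c_t=c\big],\qquad\ell_t=\min(\tilde\ell_t,2).
\]
By induction, the probability of $c_t=c$ under $(1+\alpha g_x)Q$ is at least $\ell_t(c,x)q_t(c)$. It therefore suffices to show that $1-\E\ell_\tau\le2\tau^2/d$. Since $\E\tilde\ell_t=\E\ell_{t-1}$ and $\tilde\ell_t\le2+2\alpha$, step $t$ loses mass at most $2\alpha\Pr[\tilde\ell_t>2]$.

Fix $B\subseteq[d]$ with $|B|\ge2\tau$. Let $A_t$, $\tilde A_t$ and $\xi_t$ be the averages over $x\in B$ of $\ell_t(c_t,x)$, $\tilde\ell_t(c_t,x)$ and $\ell_{t-1}(c_{t-1},x)g_x(z_t)$, respectively. Then
\[
A_t\le\tilde A_t=\E[A_{t-1}+\alpha\xi_t\mid c_t].
\]
We have $|\xi_t|\le2$. Given $c_{t-1}$, the variable $\xi_t$ has mean zero and variance at most $8/|B|$. Jensen's inequality and the bound $e^v\le1+v+v^2$ for $|v|\le1$ give
\[
\E e^{2m\tilde A_t}\le(1+2/|B|)\,\E e^{2mA_{t-1}}.
\]
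Hence $\E e^{2m\tilde A_t}\le e^{2m+1}$ for all $t\le\tau$.

For a fixed configuration $c$, take $B=\{x:\tilde\ell_t(c,x)>2\}$. Either $|B|<2\tau$, or the last bound gives $q_t(c)\le e^{1-2m}$. Therefore
\[
\Pr[\tilde\ell_t>2]\le2\tau/d+2^me^{1-2m}\le4\tau/d.
\]
The total loss is at most $8\alpha\tau^2/d\le2\tau^2/d$.
\end{proof}

Let $\mu$ be a distribution on a finite state space. Let $f_1,\dots,f_d$ be $\pm1$-valued classifiers with $|\E_\mu f_xf_{x'}|\le1/d$ for $x\ne x'$. The largest such $d$ within a class is its \emph{statistical query dimension} \cite{bfj}. Let $P_x$ be the law of a record $(s,y)$ in which $s\sim\mu$ and the label $y\in\{\pm1\}$ equals $f_x(s)$ with probability $(1+\epsilon)/2$.

\begin{theorem}\label{thm:sq}
Let $x$ be uniform in $[d]$ and let $m\ge\log_2d$. Suppose that an $(m,N,\Lambda)$-replay learner receives records from $P_x$, and that its final configuration determines a predictor $h$ with values in $[-1,1]$. Then
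\[
\E\big[(\E_\mu hf_x)^2\big]\le\frac{9(\Lambda N)^2}{d}+C_1\big(\epsilon\,m^4\Lambda^6\big)^{1/3}.
\]
\end{theorem}

\begin{proof}
Let $Q$ be the law of $s\sim\mu$ with an independent uniform label, and let $g_x(s,y)=yf_x(s)$. Then $P_x=(1+\epsilon g_x)Q$. The $f_x$ and the $g_x$ have the same Gram matrix. Its absolute row sums, and hence its norm, are at most $2$.

We may assume that $\epsilon\le\alpha=1/(4m)$, since the claim is trivial otherwise. For each $x$, apply Theorem~\ref{thm:sim} with $g=\alpha g_x$ and $\delta=4m\epsilon$. At a cost of $C_0m\Lambda^2(4m\epsilon)^{1/3}$, this replaces the learner by a mixture of online learners that does not depend on $x$.

Apply Lemma~\ref{lem:online} to each of them, with $\tau=2\Lambda N$ and $\psi(c,x)=(\E_\mu hf_x)^2$. The Gram bound gives $\E_x\psi(c,x)\le2/d$ for every $c$. The resulting bound is $4/d+8(\Lambda N)^2/d\le9(\Lambda N)^2/d$.
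\end{proof}

For example, the parities on $\{0,1\}^n$ have VC dimension $n$, while $d=2^n$ under the uniform distribution. Given any polynomial bounds on $m$ and $\Lambda$, choose an inverse polynomial $\epsilon$ that makes the second term small. Empirical risk minimization then identifies $x$ from $O(n/\epsilon^2)$ records. Every replay learner within those bounds needs $2^{\Omega(n)}$ records to reach constant correlation.

\section{Environments}

We now let the agent decide when to take risks. It may also pause, for as long as its lifetime allows, to rehearse what it has seen.

\paragraph{Mountain Pass}
The environment has parameters $n,H\ge1$ and $\epsilon$, and a hidden safe route $x\in\{0,1\}^n$. In each episode, a climber walks through $H$ fixed trail states. At the last of them she either turns back or \emph{attempts} one of the $2^n$ routes. Turning back leads to camp, with reward $0$. Route $x$ leads to the summit, with reward $1$. Any other route leads to a \emph{slide state} $(s,y)\sim P_x$, where $\mu$ is uniform on $\{0,1\}^n$ and $f_x(s)=(-1)^{\langle s,x\rangle}$. The episode ends after these $H+1$ states, and from a slide state it ends in catastrophe.

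The slide states are thus the danger states at fear radius one, and each holds a faint clue to the safe route. The optimal policy never meets a catastrophe. Given the parameters, the $n$ bits of $x$ describe this policy, its value function, and the entire MDP.

\paragraph{Agents and sampling modes}
An agent has $m$ bits of memory and arbitrary randomized, time-dependent rules. These may include any reward shaping. At each step the agent sees the current state, which is appended to a log. It is then shown $\rho$ independent samples from the log, and it acts. A sample is a state, with no action or time stamp attached. We compare three ways to sample.
\begin{itemize}
\item \emph{Window:} uniformly from the last $W\le H+1$ states. The case $W=1$ is online learning.
\item \emph{Whole past:} from the entire log, with a fixed weight $w\ge1$ on each slide state and weight $1$ on every other entry. The case $w=1$ is uniform replay.
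\item \emph{Danger buffer:} half of the samples uniformly from the logged slide states, if there are any, and the rest from the other entries, as in \cite{lipton}.
\end{itemize}
In the first mode we set $w=1$. Any given window length is covered by a long enough trail.

\begin{theorem}\label{thm:env}
There is a constant $c_0>0$ such that the following holds for all large $n$, all $H\ge1$, and all integers $M$ with $n\le M\le2^{n/100}$. Let $\epsilon=c_0M^{-16}$ and let $x$ be uniform.
\begin{enumerate}
\item[(a)] Consider any agent that lives for $T$ steps in the window or whole-past mode, where $m$, $\rho w$ and $\log_2T$ are at most $M$. With probability at least $0.9$, each of its first $2^{\lfloor n/4\rfloor}$ attempts ends in catastrophe (each of its attempts, if it makes fewer).
\item[(b)] In the danger-buffer mode with $\rho=2$, some agent with $O(n)$ bits has the following guarantee, for some $B=O(nM^{32})$. With probability at least $1-2^{-n}$, it suffers at most $B$ catastrophes in an infinite lifetime, and it reaches the summit in every episode that starts after step $B(H+1+2^n)$.
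\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $N=2^{\lfloor n/4\rfloor}$. We build a replay learner that emulates the agent in a world where \emph{every} attempt leads to a slide state from $P_x$. This world agrees with the real one until route $x$ is first attempted. It therefore suffices to bound the probability that the emulated agent attempts $x$.

At each attempt, the learner notes the route and requests a new record to serve as the slide state. It stops the emulation after $N$ attempts or $T$ steps. It stores the agent's memory, the step number $t$, the number $j$ of slides, a replay counter, the latest route, and the latest non-trail state. This takes $O(M)$ bits.

A window contains at most one non-trail state, so the learner can produce window samples without using its draws. In the whole-past mode, $t$ and $j$ determine how often each non-slide state occurs in the log. A sample is a slide state with probability $wj/(wj+t-j)\le wj/t$. In that case the learner waits for its next non-empty draw, which is uniform over the $j$ slides and takes $N/j$ rounds on average. The expected number of rounds is therefore at most
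\[
N+\sum_{t\le T}\frac{\rho wN}{t}\le N\big(1+M(1+M)\big)\le3M^2N.
\]
With $\Lambda=100M^2$, the emulation finishes except with probability $0.03$.

For each fixed $x$, add a flag that records whether the latest route has ever equaled $x$. The flagged learner has at most $2^{m'}$ configurations, where $n\le m'=O(M)$. Apply Theorem~\ref{thm:sim} to it, with $g=g_x/(4m')$ and $\delta=4m'\epsilon$, where $Q$ and $g_x$ are as in the proof of Theorem~\ref{thm:sq}. Passing to the surrogate changes the probability of the flag by
\[
O\big((\epsilon M^4\Lambda^6)^{1/3}\big)=O\big(c_0^{1/3}\big).
\]
The flag does not affect the rest of the run. Without it, the surrogate process is a mixture of online learners that does not depend on $x$, and that runs for $\tau=2\Lambda N$ steps. By Lemma~\ref{lem:online}, after any one step the latest route equals $x$ with probability at most $(2+2\tau^2)2^{-n}$. A union bound over the steps gives $O(M^62^{-n/4})=o(1)$. The total is $0.03+O(c_0^{1/3})+o(1)$, which is at most $0.1$ for small $c_0$ and large $n$.

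(b) Let $B=\lceil32\epsilon^{-2}\ln4^{n+1}\rceil$. The agent attempts a fixed route $B$ times, and keeps it forever if it reaches the summit. Otherwise it turns back in every episode while it tests the routes one at a time. To test route $u$, it averages $yf_u(s)$ over $B$ new samples from the danger buffer. It adopts the first route whose average exceeds $\epsilon/2$. This takes $O(n+\log B)=O(n)$ bits and at most $2^nB$ further steps.

Under $P_x$, the mean of $yf_u(s)$ is $\epsilon$ if $u=x$ and $0$ otherwise. By Hoeffding's inequality, the buffer mean deviates from it by $\epsilon/4$ or more with probability at most $2e^{-B\epsilon^2/32}\le4^{-n}/2$. The same bound holds for the deviation of the test average from the buffer mean. With probability at least $1-2^{-n}$, none of these $2^{n+1}$ events occurs, and the agent adopts $x$.
\end{proof}

Take $M=n^2$, $T=2^{n^2}$ and $H\le2^n$. The agent in (b) then meets every resource bound in (a), and it is optimal for all but a vanishing fraction of its life. Only the sampling rule differs. Its rehearsal time is exponential in $n$, though nearly linear in the number of actions.

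The proof also explains the difference. While the agent stays safe, a danger buffer keeps supplying epochs at a constant rate. Under uniform replay, the safe steps dilute the log, and $T$ steps supply only $O(\rho\log T)$ epochs.

\section{Related work}

This paper touches on forgetting in reinforcement learning, memory lower bounds for learning, and computation from random queries.

Lin \cite{lin} introduced experience replay, and Schaul et al.\ \cite{schaul} added priorities. The dilution argument and the danger buffer are due to Lipton et al.\ \cite{lipton}. Shen et al.\ \cite{shen} study forgetting and replay in reinforcement learning for language models. In safe reinforcement learning, Castellano et al.\ \cite{castellano} bound unsafe interactions in tabular problems, and Bennett et al.\ \cite{bennett} learn a safety classifier from an oracle. Neither restricts memory. Knoblauch et al.\ \cite{knoblauch} and Chen et al.\ \cite{chen} prove that continual learners need large memory. They count stored examples as memory and let the task change. Our buffer is free and our environment is stationary.

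Following Shamir \cite{shamir} and Steinhardt et al.\ \cite{svw}, Raz \cite{raz16,raz17} proved that one-pass parity learning needs quadratic memory or exponentially many samples. Garg, Raz and Tal \cite{grt18} extended this to many classes, including those of large statistical query dimension. Garg, Kothari, Liu and Raz \cite{gklr} showed that label bias $\epsilon$ raises the memory bound to $\Omega(n^2/\epsilon)$, and a recent preprint obtains $\Omega(n^2/\epsilon^2)$ \cite{optlpn}. Lemma~\ref{lem:online} belongs to this line, and we claim no novelty for it.

Lower bounds are also known for two passes \cite{grt19}, constantly many passes \cite{ltwy}, and, recently, polynomially many passes \cite{beyond}. Dagan and Shamir \cite{dagan} and Dudeja and Hsu \cite{dudeja} obtain multi-pass trade-offs for weak signals from communication complexity. These results concern passes in one fixed order, where little information crosses any cut in the data.

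Our draws follow the random-query model of Raz and Zhan \cite{razzhan}. They and Dinur \cite{dinur} prove time--space trade-offs, up to quadratic, for computing functions such as XOR and Majority. Dinur's bound in terms of total influence is the closest precedent for Lemma~\ref{lem:leak}. Our lemma must also handle a starting configuration that is correlated with the data, and for this we use exponential tails. Forbes and Kelley \cite{forbes} use noise to damp the high-degree part of a small-space computation. In Lemma~\ref{lem:decouple}, the averaging step is a form of Han's inequality \cite{han}, and comparing one-time marginals instead of whole trajectories is in the spirit of Gy\"ongy \cite{gyongy}.

\paragraph{Key differences}
One epoch of random draws crosses the middle of the buffer about $N/2$ times. Treating it as a fixed-order computation costs a number of passes that grows with $N$, and $N$ may be exponential here. The fixed-order bounds therefore do not yield our results. We remove the reuse of data by simulation, with an error independent of $N$. The random-query bounds above concern the time needed to compute a given function of the stored data. Ours show that collecting exponentially more data does not help.

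\section{Conclusions}

When each record is weakly informative, a bounded-memory learner gains from uniform replay at most a polynomial amplification of the signal, however large the buffer. In Mountain Pass, this turns polynomially many catastrophes into exponentially many. No penalty, optimizer or architecture within the stated resources repairs the gap, while a dedicated danger buffer does.

Several cases remain open. Our theorems do not cover strong signals, random reshuffling, or buffers in which the learner can write priorities or freely chosen actions. For a window that holds many informative records, they apply only while the number of epochs is small compared with $(\epsilon m^4)^{-1/6}$. We establish persistent repetition of catastrophes, and do not model the cycles of learning and relapse seen in deep Q-networks. Finally, we do not expect the exponents in Theorem~\ref{thm:sim} to be tight. The true exponents would tell us how much one epoch of replay is worth.

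\appendix
\section*{Proof of Lemma~\ref{lem:tail}}

The constant $1$ is a half-view function, so we may write $F=F_1\cdots F_L$. We first treat functions on the uniform cube $\{\pm1\}^N$ and then pass to general $P$.

On the cube, let $U_t$ multiply the degree-$k$ Fourier part of a function by $t^k$. Let $\partial_J$ be the derivative of its multilinear expansion in the coordinates $J$. Let $\sigma^J$ be the point $\sigma$ with the coordinates in $J$ flipped.

\paragraph{Step 1: erasure acts like noise}
Let $a=1/(24L)$. We claim that $h_l=U_{1+a}F_l$ satisfies $\|h_l\|_{2L}\le1$.

Give $\{+1,-1,\bot\}$ the masses $\frac14,\frac14,\frac12$. Identify $(R,\sigma_R)$ with the string obtained from $\sigma$ by erasing the coordinates outside $R$. Then $h_l=\mathcal K^{\otimes N}u_l$ for some $|u_l|\le1$. Here the one-coordinate operator $\mathcal K$ averages over the erasure and then applies $U_{1+a}$.

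By Fubini's theorem, it suffices to show that $\mathcal K$ is a contraction in the $2L$-norm. Equivalently, $\mathcal K^*$ should be a contraction in the $p$-norm, where $p=2L/(2L-1)$. By scaling, symmetry and continuity, we need only test the functions $1+v\sigma$ with $v>0$. The adjoint maps such a function to the one with values $1\pm(1+a)v$ at $\pm1$ and value $1$ at $\bot$. Writing
\[
\chi(v)=\tfrac12\big(|1+v|^p+|1-v|^p\big)-1,
\]
we must show that $\chi((1+a)v)\le2\chi(v)$.

Convexity gives $|1-v|^p\ge1-pv$. Taylor's theorem for $(1+v)^p$, with $p\le2$, then gives
\[
\chi(v)\ge\tfrac14\,p(p-1)\,v^2(1+v)^{p-2}.
\]
We also have $\chi'(v)\le2pv(1+v)^{p-2}$. For $v\le1$ this follows from $(1-v)^{p-1}\ge(1-v)(1+v)^{p-2}$. For $v\ge1$ it follows from $\chi'(v)\le p(1+v)^{p-1}$. Hence $v\chi'(v)/\chi(v)\le8/(p-1)\le16L$. Integrating,
\[
\chi((1+a)v)/\chi(v)\le(1+a)^{16L}\le e^{2/3}<2.
\]

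\paragraph{Step 2: derivatives of one factor}
Let $\nu=1/(1+a)$, so that $F_l=U_\nu h_l$. Fix $\sigma$, and consider the product measure on the cube whose coordinates $\sigma'_i$ have means $\nu\sigma_i$. The functions $\prod_{i\in J}\big((\sigma'_i-\nu\sigma_i)/\sqrt{1-\nu^2}\big)$ form an orthonormal basis for it. In this basis, $h_l$ has coefficients $(\nu^{-2}-1)^{|J|/2}\,\partial_JF_l(\sigma)$. Put $b=1/(12L)\le\nu^{-2}-1$. Parseval's identity gives
\[
\sum_Jb^{|J|}\big(\partial_JF_l(\sigma)\big)^2\le U_\nu(h_l^2)(\sigma).
\]
Define a non-negative matrix $K_l$ by $K_l(\sigma,\sigma^J)=b^{|J|}(\partial_JF_l(\sigma))^2$. It is symmetric, because $\partial_JF_l$ does not depend on the coordinates in $J$. By Step~1,
\[
\|K_l\mathbf 1\|_L\le\|U_\nu(h_l^2)\|_L\le\|h_l\|_{2L}^2\le1.
\]
So $K_l$ is a contraction from the $\infty$-norm to the $L$-norm. By symmetry and duality, it is also a contraction from the $L/(L-1)$-norm to the $1$-norm. By the Riesz--Thorin theorem, it is a contraction from the $L/(l-1)$-norm to the $L/l$-norm, where $L/0=\infty$. Composing these bounds,
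\begin{equation}\label{eq:path}
\E_\sigma\,(K_L\cdots K_1\mathbf 1)(\sigma)\le1.
\end{equation}

\paragraph{Step 3: derivatives of the product}
The discrete product rule is
\[
\partial_i(GG')(\sigma)=\partial_iG(\sigma)\,G'(\sigma)+G(\sigma^{\{i\}})\,\partial_iG'(\sigma).
\]
Iterating it gives
\[
\partial_JF(\sigma)=\sum_{J=J_1\sqcup\dots\sqcup J_L}\ \prod_{l=1}^L\partial_{J_l}F_l\big(\sigma^{J_{l+1}\cup\dots\cup J_L}\big).
\]
The sum has $L^{|J|}$ terms. Apply Cauchy--Schwarz, sum over $J$, and then drop the requirement that the $J_l$ be disjoint. This gives
\[
\sum_J(b/L)^{|J|}\big(\partial_JF(\sigma)\big)^2\le(K_L\cdots K_1\mathbf 1)(\sigma).
\]
Since $\E(\partial_JF)^2=\sum_{S\supseteq J}\hat F(S)^2$, taking expectations and using \eqref{eq:path} yields
\begin{equation}\label{eq:cube}
\sum_S\Big(1+\frac1{12L^2}\Big)^{|S|}\hat F(S)^2\le1.
\end{equation}

\paragraph{Step 4: general records}
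Now let $F$ be a product of half-view functions on $\cZ^N$. Draw independent $Z^+,Z^-\sim P^N$, and define $G(\sigma)=F(z_1^{\sigma_1},\dots,z_N^{\sigma_N})$. For fixed $Z^\pm$, this is a product of half-view functions on the cube, so it satisfies \eqref{eq:cube}.

Two $t$-correlated points of the cube agree in each coordinate with probability $(1+t)/2$. By \eqref{eq:ES}, for $t\in[0,1]$,
\[
\E_{Z^\pm}\sum_St^{|S|}\hat G(S)^2=\sum_k\Big(\frac{1+t}2\Big)^k\|F^{=k}\|_2^2 .
\]
Both sides are polynomials in $t$, so the identity also holds at $t=1+1/(12L^2)$. There the left side is at most $1$ and the right side is $\|F\|_*^2$. \qed

\end{document}
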